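\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{How Competition Staggers Advance Sales in a Large Market:\\ When to Sell, Who Gains, and How Long the Season Lasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
(1) Problem definition: A monopolist facing many identical consumers who fear a shortage can lose by selling early. What changes when a consumer who finds one store empty can try another in the next period? When will competing stores open? Would they earn more if advance sales were banned?

(2) Academic/Practical relevance: Glazer, Hassin, and Nowik (2023) analyze one seller and two periods, and leave the case of multiple sellers open. We solve that case for a large market.

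(3) Methodology: We study competitive search equilibrium with a continuum of sellers, $N$ units and $\lambda$ identical consumers per seller, and any finite number of periods. Sellers commit to opening periods and prices. Consumers prefer to buy late, pay for each store visit, make at most one visit per period, and do not observe inventories.

(4) Results: Equilibrium exists, has unique payoffs, and maximizes surplus given these frictions. Each store receives all its customers in one period, so advance sales, when they occur, are staggered across identical stores. If $\lambda\ge N$, permitting advance sales never reduces profits. Now let the penalty for early purchase be linear in time, let stores open as early as they wish, and let the value $V$ of the good grow with the other parameters fixed. If $\lambda<N$, profit stays bounded, although under a ban it would be proportional to $V$. The length of the selling season is asymptotic to $\ln\ln V/\ln(N+1)$ if $\lambda<N$, to $(\ln V)^2/(2N)$ if $\lambda=N$, and to $N^{-1}\ln\frac{\lambda}{\lambda-N}\,\ln V$ if $\lambda>N$.

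(5) Managerial implications: In such a market a store should hold one sale, possibly an early one. Sellers as a group can gain from a ban on advance sales only when total supply exceeds total demand.
\end{abstract}

\section{Introduction}

Suppose that a consumer wants a toy for a holiday, and that each store has only a few. She would rather buy just before the holiday. But a trip made then is her last chance, whereas after a failed early trip she can try elsewhere. A store that opens early therefore offers something that a lone store cannot: an additional chance.

Glazer, Hassin, and Nowik (2023) study the lone store. For one unit, two periods, a constant price, and high demand, they prove that selling early never raises profit and can lower it. This leaves a puzzle, since firms do sell early. Their concluding section describes a market with multiple sellers, in which a consumer visits one seller at a time, but does not analyze it.

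We solve this game when sellers are so numerous that each is negligible. Every seller has $N$ units and there are $\lambda$ identical consumers per seller. The number of periods is arbitrary, as is the way in which the value of buying rises over time. There are three main findings.

First, advance sales take a particular form (Theorem~\ref{main}). No store has customers in two periods, even if it is free to vary its price. Instead, identical stores divide themselves among the periods of a selling season. Early stores are cheap and crowded, and late stores are expensive and reliable. Thus an early shopper is \emph{less} likely to be served than a late one, which reverses the pattern at a lone store. Advance-purchase discounts appear although consumers are identical, know their valuations, and face no aggregate uncertainty.

Second, we find exactly which ratios of demand to supply allow advance sales to reduce profits. When $\lambda\ge N$, advance sales strictly raise profits whenever they occur (Theorem~\ref{profit}). For every $\lambda<N$, they can eliminate an arbitrarily large share of profits (Corollary~\ref{ratio}).

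Third, we determine how early sales begin (Theorem~\ref{season}). Suppose that each period of earliness costs the consumer a fixed amount, and that the value $V$ of the good is large. The length of the season is then of order $\ln\ln V$ under excess supply, $\ln V$ under excess demand, and $(\ln V)^2$ when supply equals demand. We obtain the leading constant in each case. One might expect scarcity to produce the earliest sales, but for large $V$ the season is longest in the balanced market.

Section~\ref{hetero} shows that stores still sell in a single period when consumers differ (if each store charges one price) or when stocks differ. In the latter case the smaller stores sell first.

\section{Literature}

Advance selling is usually explained by differences among consumers or by their uncertainty about their valuations (Xie and Shugan 2001; Nocke, Peitz, and Rosar 2011). Dana (1998) obtains advance-purchase discounts under competition, with heterogeneous consumers and uncertain aggregate demand. Cachon and Feldman (2017) show that competition can undo the gains from selling to consumers who do not yet know their valuations. None of these forces operates in our basic model. Deneckere and Peck (1995) study competition in price and availability when a consumer makes one visit. Haviv and Ravner (2021) survey the related problem of when to arrive at a queue.

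Our equilibrium concept comes from the theory of directed search (Peters 1991; Moen 1997; Burdett, Shi, and Wright 2001; see Wright et al.\ 2021 for a survey). From that theory we also borrow two methods: solving the consumer's problem at a given level of seller profit, and using market utilities as multipliers to prove efficiency.

The closest paper in that literature is Kircher (2009); see also Galenianos and Kircher (2009). In Kircher's model workers send several applications simultaneously. Firms separate into wage levels, one for each application, the outcome is efficient, and it approaches the Walrasian outcome as applications become cheap. With one unit per store and no penalty for early purchase, our layered allocation would essentially be his, with periods in place of wage levels. Here a seller has several units and chooses its own calendar, and values change over time, so it must be shown that no seller wants to serve two periods. To our knowledge the profit comparison and the laws for the length of the season have no counterpart in this literature. Coey, Larsen, and Platt (2020) study consumers who pay more as a deadline approaches. Albrecht, Decreuse, and Vroman (2023) study searchers who cannot tell whether a listing has already been filled.

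Staggered sales also resemble multilevel hash tables, in which an item rejected by one block of memory tries the next. Doubly logarithmic depth appears there in Broder and Karlin (1990). Squared logarithms appear in Fotakis et al.\ (2005) and in Farach-Colton, Krapivin, and Kuszmaul (2025), who prove that this order is optimal for greedy insertion into nearly full tables. Those schemes are centrally designed, and we do not use results about them. In our market the number and sizes of the levels result from price competition.

\section{Assumptions}

\begin{enumerate}
\item There is a unit mass of sellers. Each has one store with $N\ge1$ units. Stock is not replenished and has no salvage value. Opening a store costs nothing.

\item There is a mass $\lambda>0$ of identical risk-neutral consumers, each wanting one unit.

\item There are $T$ periods. A unit bought in period $t$ is worth $V_t$, where $V_1<\dots<V_T=V$. A sale before period $T$ is an \emph{advance sale}.

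\item At the outset each seller publicly commits to an \emph{offer}: a set of opening periods, and a price $p_t\ge0$ for each of them.

\item In each period an unserved consumer stays home or visits one open store. A visit costs $c$, where $0<c<V$. She sees offers but not inventories. When visitors outnumber the remaining units, the units are allotted at random.

\item Consumers do not coordinate. The numbers of visitors to a store in different periods are independent Poisson variables, whose means depend only on the store's offer. This is the usual large-market description of consumers who randomize among stores.

\item A seller takes as given the expected utility that consumers can get elsewhere.
\end{enumerate}

\section{Equilibrium behavior}

\subsection{Arrival rates}

For a Poisson variable $X$ with mean $x$, define
\begin{gather*}
S(x)=\mathrm E\min\{X,N\},\qquad F(x)=S'(x)=\Pr(X<N),\\
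G(x)=S(x)-xF(x)=N\Pr(X>N),\qquad q(x)=S(x)/x .
\end{gather*}
The functions $S$ and $G$ increase strictly from $0$ to $N$, and $S$ is strictly concave. The functions $F$ and $q$ decrease strictly from $1$ to $0$.

Consider a store with arrival rates $x_1,\dots,x_T$, and put $y_t=x_1+\dots+x_t$. Its expected sales in period $t$ are $S(y_t)-S(y_{t-1})$. A visitor in that period is served with probability
\[
\phi_t=\frac{S(y_t)-S(y_{t-1})}{x_t},
\]
which is read as $F(y_{t-1})$ when $x_t=0$.

An \emph{allocation} is a distribution of arrival-rate vectors across stores. Let $z_t$ and $s_t$ be total visits and total sales in period $t$. The mass of consumers still unserved at the start of period $t$ is $n_t=\lambda-\sum_{r<t}s_r$. The allocation is \emph{feasible} if $z_t\le n_t$ for all $t$. In a feasible allocation every $n_t$ is positive, because $s_t<z_t$ whenever $z_t>0$.

Let $U_t$ be the expected utility of a consumer who is unserved at the start of period $t$. She can always wait, so $U_1\ge\dots\ge U_T\ge U_{T+1}=0$. Put
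\[
a_t=V_t-U_{t+1},\qquad b_t=c+U_t-U_{t+1}.
\]
Thus $a_t$ is her gain from being served now, and $b_t$ is the expected gain that a store must offer to attract her. Note that $a_t$ increases strictly with $t$, and that $b_t\ge c$. Visitors come until the store is no better than their alternatives. In each opening period, therefore,
\begin{equation}\label{entry}
\phi_t\,(a_t-p_t)\le b_t,\quad\text{with equality if }x_t>0 .
\end{equation}
In other periods $x_t=0$. Since $\phi_t$ decreases strictly to zero in $x_t$, condition~\eqref{entry} determines, period by period, unique arrival rates for every possible offer.

\begin{definition}\label{eqdef}
An equilibrium consists of utilities $U_1\ge\dots\ge U_{T+1}=0$ and a distribution of offers such that, with arrival rates given by~\eqref{entry},
\begin{enumerate}
\item every offer in use maximizes a seller's expected profit;
\item the allocation is feasible, and $z_t=n_t$ whenever $U_t>U_{t+1}$.
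\end{enumerate}
\end{definition}

The last requirement says that every unserved consumer shops when shopping is strictly better than waiting. When $T=2$, the price is constant, and all $U_t$ are zero, \eqref{entry} gives the high-demand equilibrium conditions of Glazer, Hassin, and Nowik (2023).

\subsection{The seller's problem}

For $b>0$ define
\[
\Pi(a,b)=\max_{x\ge0}\{aS(x)-bx\}.
\]
The maximizer is unique. If $a\le b$, it is $0$. Otherwise it solves $aF(x)=b$, and $\Pi(a,b)=aG(x)>0$. Where $\Pi$ is positive, it increases strictly in $a$ and decreases strictly in $b$.

\begin{lemma}\label{once}
Fix $U_1\ge\dots\ge U_{T+1}=0$. For any arrival rates,
\begin{equation}\label{rev}
\sum_t\Big[a_t\big(S(y_t)-S(y_{t-1})\big)-b_tx_t\Big]\le\max_t\Pi(a_t,b_t).
\end{equation}
The inequality is strict if two or more rates are positive. A seller's maximal profit equals the right-hand side, and can be attained by opening at most once.
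\end{lemma}

\begin{proof}
Let $r<t$ be periods with positive rates and with no arrivals between them. Shift arrivals between these two periods, holding $x_r+x_t$ fixed. As a function of $y_r\in[y_{r-1},y_t]$, the left-hand side of~\eqref{rev} equals a constant plus
\[
(a_r-a_t)S(y_r)-(b_r-b_t)y_r .
\]
This is strictly convex, since $a_r<a_t$. Hence one endpoint is strictly better than the original point, and it has one positive rate fewer. Repeating the step leaves at most one positive rate, for which~\eqref{rev} is immediate.

By~\eqref{entry}, the profit from an offer is the left-hand side of~\eqref{rev}. If $\Pi(a_t,b_t)>0$ and $x$ is the maximizer, then opening only in period $t$ at the price $a_t-b_t/q(x)>0$ attracts the rate $x$ and earns $\Pi(a_t,b_t)$.
\end{proof}

A best offer thus needs only one price. Requiring each store to charge a constant price would leave the equilibrium outcomes unchanged.

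\subsection{The consumer's problem}\label{consumer}

Fix a candidate profit $\pi>0$. A store that opens once and has arrival rate $x$ earns $\pi$ by charging $\pi/S(x)$. Imagine that a consumer can choose among all such stores. A \emph{policy} specifies, for each $t$, a probability $\theta_t$ of shopping if still unserved, and the arrival rate $x_t>0$ of the store visited. Its value $J_t$ from period $t$ onward satisfies $J_{T+1}=0$ and
\begin{equation}\label{J}
J_t=J_{t+1}+\theta_t\Big[q(x_t)(V_t-J_{t+1})-\frac{\pi}{x_t}-c\Big].
\end{equation}
For a fixed policy, $J_t$ is affine in $\pi$ with slope $-D_t$, where $D_{T+1}=0$ and
\begin{equation}\label{D}
D_t=\theta_tq(x_t)\,\frac1{S(x_t)}+\big(1-\theta_tq(x_t)\big)D_{t+1}.
\end{equation}
If all consumers follow the policy, then period $t$ requires a mass $\sigma_t=\theta_tn_t/x_t$ of stores, and $n_{t+1}=(1-\theta_tq(x_t))n_t$. By~\eqref{D}, $n_tD_t=\sigma_t+n_{t+1}D_{t+1}$. So the total mass of stores required is $\lambda D_1$.

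The coefficient of $J_{t+1}$ in~\eqref{J} is positive. A policy therefore maximizes $J_1$ if and only if it is optimal at each step of the backward induction. Write $U_t$ for the optimal values, and define $a_t,b_t$ as before. The bracket in~\eqref{J} becomes $(a_tS(x_t)-cx_t-\pi)/x_t$, and there are three kinds of period.

\begin{enumerate}
\item Period $t$ is \emph{idle} if $\Pi(a_t,c)<\pi$. Then $\theta_t=0$ and $b_t=c$.
\item It is \emph{marginal} if $\Pi(a_t,c)=\pi$. Then any $\theta_t$ is optimal, and $b_t=c$.
\item It is \emph{full} if $\Pi(a_t,c)>\pi$. Then $\theta_t=1$, and $b_t>c$ is the solution of $\Pi(a_t,b_t)=\pi$.
\end{enumerate}
In the last two cases $a_tS(x)-\pi\le b_tx$ for all $x$, with equality at exactly one point. That point is the optimal rate, and it satisfies
\begin{equation}\label{foc}
a_tG(x_t)=\pi,\qquad a_tF(x_t)=b_t .
\end{equation}
Because $a_t$ increases strictly, the idle periods come first, then at most one marginal period, and then the full periods. Let $\mathcal D(\pi)$ be the set of values that $D_1$ takes over the optimal policies.

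\begin{lemma}\label{demand}
If $\pi<\pi'$, $d\in\mathcal D(\pi)$, and $d'\in\mathcal D(\pi')$, then $d>d'$ or $d=d'=0$. Every positive number belongs to $\mathcal D(\pi)$ for exactly one $\pi>0$.
\end{lemma}

The proof is in Section~\ref{Ademand} of the Appendix.

\subsection{Staggered sales}

\begin{theorem}\label{main}
An equilibrium exists. In every equilibrium:
\begin{enumerate}
\item Each seller earns the unique $\pi>0$ for which $1/\lambda\in\mathcal D(\pi)$. The utilities $U_t$ are the optimal values of the consumer's problem at $\pi$.
\item Each store receives all its customers in a single period. The periods with sales are the last $m$ periods, for some $m\ge1$.
\item A store selling in period $t$ has the arrival rate $x_t$ in~\eqref{foc} and charges $p_t=\pi/S(x_t)$. Over the season $x_t$ falls strictly, while $p_t$ and the service probability $q(x_t)$ rise strictly.
\end{enumerate}
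The allocation is unique unless there is a marginal period with $S(x_t)=\lambda$. In particular, it is unique when $\lambda\ge N$.
\end{theorem}

\begin{proof}
Take an equilibrium. By Lemma~\ref{once}, profit is $\pi=\max_t\Pi(a_t,b_t)$. If $\pi=0$, then no optimal offer attracts anyone. Definition~\ref{eqdef} then gives $U_t=0$ for all $t$, so that $\pi\ge\Pi(V,c)>0$, a contradiction. Hence $\pi>0$, and each store has customers in exactly one period.

If $z_t>0$, then $\Pi(a_t,b_t)=\pi$, and all stores selling in period $t$ have the rate in~\eqref{foc}. If $U_t>U_{t+1}$, then $z_t=n_t>0$. If $U_t=U_{t+1}$, then $b_t=c$ and $\Pi(a_t,c)\le\pi$. By backward induction, the $U_t$ are the optimal values of Section~\ref{consumer}, and $\theta_t=z_t/n_t$ gives an optimal policy. The mass of stores is one, so $\lambda D_1=1$. Lemma~\ref{demand} now gives part 1. The ordering of idle, marginal, and full periods gives part 2. Part 3 follows from~\eqref{foc}, since $a_t$ increases strictly.

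Conversely, Lemma~\ref{demand} supplies a $\pi$ and an optimal policy with $\lambda D_1=1$. Let a mass $\sigma_t$ of stores open only in period $t$ and charge $\pi/S(x_t)$. By~\eqref{foc}, these stores satisfy~\eqref{entry} at the rate $x_t$. Since $\Pi(a_t,b_t)\le\pi$ for every $t$, Lemma~\ref{once} rules out a profitable deviation. Finally, $U_t>U_{t+1}$ only in full periods, where $\theta_t=1$. So this is an equilibrium.

Given $\pi$, the only freedom is the value of $\theta_t$ in a marginal period. By~\eqref{D}, two such values can both give $D_1=1/\lambda$ only if $1/S(x_t)=D_{t+1}=1/\lambda$.
\end{proof}

For example, let $N=1$, $c=1$, and $V_t=100-(T-t)$, with $T\ge8$. The profit $\pi=50$ corresponds to $\lambda\approx0.987$. The season lasts eight periods. The arrival rate per store falls from $3.98$ to $1.68$, and the price rises from about $51$ to about $61$. If advance sales were banned, profit would be about $26$.

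The surplus from an allocation is $W=\sum_t(V_ts_t-cz_t)$.

\begin{theorem}\label{eff}
Every equilibrium maximizes $W$ over feasible allocations. A feasible allocation in which a positive mass of stores have arrivals in two or more periods yields strictly less.
\end{theorem}

\begin{proof}
Take the equilibrium utilities and any feasible allocation. Adding the nonnegative quantity $\sum_t(U_t-U_{t+1})(n_t-z_t)$ to $W$, and then applying Lemma~\ref{once} to each store, gives
\[
W\le\lambda U_1+\sum_t(a_ts_t-b_tz_t)\le\lambda U_1+\pi .
\]
Both inequalities are equalities in equilibrium. The second is strict if a positive mass of stores have two positive rates.
\end{proof}

Intuitively, staggering ensures that nobody wastes a trip on a store that sold out in an earlier period.

The next result says when advance sales occur. Define $\bar x$ by $VF(\bar x)=c$.

\begin{proposition}\label{when}
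Let $T\ge2$. If $\lambda\ge\bar x$, there are no advance sales, and $\pi=\Pi(V,c)$. If $\lambda<\bar x$, profit under a ban on advance sales is $VG(\lambda)$. Without the ban, advance sales then occur in every equilibrium if
\[
\Pi\big(V_{T-1}-VF(\lambda)+c,\ c\big)>VG(\lambda),
\]
and in none if the strict inequality is reversed.
\end{proposition}

\begin{proof}
At $\pi=\Pi(V,c)$, period $T$ is marginal with $x_T=\bar x$, and all earlier periods are idle. If $\lambda\ge\bar x$, then $\theta_T=\bar x/\lambda$ gives $\lambda D_1=1$.

If $\lambda<\bar x$, the one-period equilibrium has $x_T=\lambda$, $\pi=VG(\lambda)$, and $U_T=VF(\lambda)-c$. The displayed inequality says that period $T-1$ is full at this $\pi$, so that the one-period outcome is not an equilibrium without the ban. The reverse inequality says that all periods before $T$ are idle at this $\pi$, which is then the equilibrium profit.
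\end{proof}

For $N=1$ we have $\Pi(V,c)=V-c-c\ln(V/c)$, the monopoly profit found by Glazer, Hassin, and Nowik (2023). Their advice to sell only at the end thus remains right under competition when demand is high enough to leave consumers no surplus.

\section{Do advance sales reduce profits?}

Let $\pi^{(j)}$ be the equilibrium profit when a regulation confines all sales to the last $j$ periods. Thus $\pi^{(1)}$ is the profit under a ban, and $\pi^{(T)}=\pi$.

\begin{theorem}\label{profit}
\leavevmode
\begin{enumerate}
\item If $\lambda\ge N$, then $\pi^{(1)}\le\pi^{(2)}\le\dots\le\pi^{(T)}$. Moreover, $\pi^{(T)}>\pi^{(1)}$ whenever the unrestricted equilibrium has advance sales.
\item For every $\lambda$, the sequence $\pi^{(j)}$ is unimodal: once it falls, it never rises again.
\end{enumerate}
\end{theorem}

\begin{proof}
At a given $\pi$, the consumer's problem from period $t$ onward does not depend on which earlier periods are permitted. Let $\pi'$ be the equilibrium profit with periods $t+1,\dots,T$, and now permit period $t$ as well.

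If $t$ is not full at $\pi'$, the old outcome remains an equilibrium. It also remains one when still earlier periods are permitted, since these are idle.

If $t$ is full at $\pi'$, then so is every later period. The optimal policy is unique, and $D_{t+1}=1/\lambda$. By~\eqref{D}, $D_t$ is an average of $1/S(x_t)$ and $1/\lambda$ with positive weights. By Lemma~\ref{demand},
\begin{equation}\label{sign}
\text{the change in profit has the sign of }\lambda-S(x_t),
\end{equation}
where $x_t$ is evaluated at $\pi'$.

If $\lambda\ge N$, this sign is positive, which proves monotonicity. If in addition $\pi^{(T)}=\pi^{(1)}$, then period $T-1$ is not full at $\pi^{(1)}$. The one-period outcome is then the unrestricted equilibrium, which is unique. This proves part 1.

For part 2, suppose that permitting period $t$ lowers profit from $\pi'$ to $\pi''$. If period $t-1$ is not full at $\pi''$, profit never changes again. Otherwise evaluate everything at $\pi''$, where periods $t-1,\dots,T$ are all full. We have $D_t=1/\lambda$, and $D_{t+1}>1/\lambda$ by Lemma~\ref{demand}. Then~\eqref{D} gives $S(x_t)>\lambda$. Since $x_{t-1}>x_t$, rule~\eqref{sign} shows that permitting period $t-1$ lowers profit again. Induction completes the proof.
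\end{proof}

Rule~\eqref{sign} has a simple meaning. An early store leaves the later market and takes $S(x_t)$ consumers with it. It helps the remaining stores if it takes fewer than its proportional share $\lambda$. When $\lambda\ge N$, its stock is too small for it to take more.

\section{The length of the selling season}

In this section each period of earliness costs $K>0$, and the calendar is long enough not to constrain sellers:
\begin{equation}\label{linear}
V_t=V-K(T-t),\qquad T\ge1+V/K .
\end{equation}
We write $f\sim g$ when $f/g\to1$.

\begin{theorem}\label{season}
Assume~\eqref{linear}, fix $N,\lambda,c,K$, and let $V\to\infty$. In every equilibrium the number $m$ of periods with sales and the profit $\pi$ satisfy the following.
\begin{enumerate}
\item If $\lambda<N$, then $\displaystyle m=\frac{\ln\ln V}{\ln(N+1)}+O(1)$, and $\pi$ stays between two positive constants.
\item If $\lambda=N$, then $\displaystyle m\sim\frac{(\ln V)^2}{2N}$ and $\pi\sim NV$.
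\item If $\lambda>N$, then $\displaystyle m\sim\frac1N\ln\Big(\frac{\lambda}{\lambda-N}\Big)\ln V$ and $\pi\sim NV$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{Aseason}. The intuition is as follows. Under excess supply, late stores are almost empty, and a few attempts make service nearly certain. Under excess demand, stock is precious, and each store attracts about $\ln V$ visitors so as to be sure of selling out. A period then serves about a fraction $N/\ln V$ of the remaining consumers, and the season ends when about $\lambda-N$ are left. In a balanced market stock is still precious, but nearly every consumer must also be served. The two requirements each contribute a logarithm.

\begin{corollary}\label{ratio}
Under the assumptions of Theorem~\ref{season},
\[
\frac{\pi}{\pi^{(1)}}\longrightarrow
\begin{cases}0&\text{if }\lambda<N,\\ N/G(\lambda)>1&\text{if }\lambda\ge N.\end{cases}
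\]
Hence, given $N$ and $\lambda$, permitting advance sales reduces profits for some values of the other parameters if and only if $\lambda<N$.
\end{corollary}

\begin{proof}
For large $V$ we have $\lambda<\bar x$, so $\pi^{(1)}=VG(\lambda)$ by Proposition~\ref{when}. Apply Theorems~\ref{season} and~\ref{profit}.
\end{proof}

For $N=\lambda=1$ the limit is $e/(e-2)\approx3.78$. For $N=1$ and any smaller $\lambda$ it is zero.

We can also measure how much staggering contributes to surplus. Suppose that a landlord or a manufacturer imposes the same offer on all stores, so that all have the same arrival rates. In a balanced market, surplus without any frictions would be $NV$.

\begin{proposition}\label{uniform}
Under the assumptions of Theorem~\ref{season}, let $\lambda=N$. In equilibrium, $NV-W\sim\frac K2(\ln V)^2$. In contrast, there is a $\kappa>0$ such that, for large $V$, every feasible allocation in which all stores have the same arrival rates satisfies $NV-W\ge\kappa\sqrt V$.
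\end{proposition}

The proof is in Section~\ref{Auniform}.

\section{Heterogeneous consumers and stores}\label{hetero}

First let there be finitely many consumer types. Type $i$ has mass $\lambda_i$, visit cost $c_i>0$, and values $V^i_1<\dots<V^i_T$, with $V^i_T>c_i$. Sellers do not observe types. Each type has its own $U^i_t$, $a^i_t$, and $b^i_t$. The inequality in~\eqref{entry} must hold for all types, with equality for those that visit the store. The second condition of Definition~\ref{eqdef} applies to each type separately.

\begin{proposition}\label{types}
Suppose that consumers differ in this way, that stores are identical, and that each store must charge one price in all its opening periods. Then an equilibrium exists. Profit and utilities are the same in all equilibria, and each store receives all its customers in a single period.
\end{proposition}

Next return to identical consumers, and let stocks take finitely many values.

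\begin{proposition}\label{sizes}
With identical consumers and stores of different sizes, an equilibrium exists. In every equilibrium each store receives all its customers in a single period, and no store sells later than a store with a larger stock.
\end{proposition}

Both proofs are in Section~\ref{Ahetero}. A large store faces proportionally less variable demand, and so provides reliability more cheaply. Reliability matters most to consumers who have few chances left.

\section{Conclusion}

In a large market, the fear of a shortage is enough to explain advance sales. A competing store, like the monopolist of Glazer, Hassin, and Nowik (2023), wants all its customers to come at once. But it need not want them to come at the end. The resulting sequence of sales maximizes surplus, and it never hurts identical sellers when there are at least as many identical consumers as units. With spare stock and a sufficiently valuable good it can remove almost all their profit, so that they may favor a ban which lowers surplus.

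The analysis relies on a continuum of sellers, known aggregate demand, and unobserved inventories. We have not solved the game among a few sellers, where finding one store empty is informative about the others. Nor have we solved the market in which all stores must stay open throughout but each chooses its own constant price.

\section{Appendix}

\subsection{Proof of Lemma~\ref{demand}}\label{Ademand}

Take optimal policies at $\pi$ and $\pi'$. Their values at a generic profit $\rho$ have the form $B-\rho d$ and $B'-\rho d'$. Optimality gives
\[
\pi(d-d')\le B-B'\le\pi'(d-d'),
\]
so $d\ge d'$. Suppose that $d=d'>0$. Then $B=B'$, and the first policy is optimal at both profits. It has $\theta_t>0$ for some $t$. Every later period is full, so $\theta_T>0$. Then~\eqref{foc} gives $\pi=VG(x_T)=\pi'$, a contradiction. This proves the first claim, and the uniqueness in the second.

For existence we use three properties of $\mathcal D$.

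(i) Each $\mathcal D(\pi)$ is a nonempty compact interval, since at most one $\theta_t$ is free and $D_1$ is affine in it.

(ii) $\mathcal D$ is locally bounded and has a closed graph on $(0,\infty)$. Indeed, in non-idle periods~\eqref{foc} gives $G(x_t)\ge\pi/V$ and $x_t\le\bar x$, and in idle periods we may set $x_t=1$. So along a sequence of profits converging to $\pi>0$, the optimal policies lie in a compact set. By continuity of~\eqref{J}, their limit points are optimal at $\pi$.

(iii) If $\pi>\Pi(V,c)$, then $\mathcal D(\pi)=\{0\}$. As $\pi\to0$, we have $U_T\to V-c$, and so $a_{T-1}\to V_{T-1}-V+c<c$ if $T\ge2$. For small $\pi$, period $T$ is therefore full and any earlier period is idle. Hence $D_1=1/x_T\to\infty$.

Given $d>0$, consider the sets $\{\pi:\max\mathcal D(\pi)\ge d\}$ and $\{\pi:\min\mathcal D(\pi)\le d\}$. They cover $(0,\infty)$, are closed in it by (ii), and are nonempty by (iii). So they intersect, and at a common point (i) gives $d\in\mathcal D(\pi)$. \qed

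\subsection{Proof of Theorem~\ref{season}}\label{Aseason}

Below, $\kappa$ and $C$ are positive constants that depend only on $N,\lambda,c,K$ and may change from line to line. We write $f\asymp g$ if $\kappa g\le f\le Cg$. All estimates are for large $V$ and are uniform in $t$. Put $L=\ln V$. We use the following elementary facts about the Poisson distribution.
\begin{itemize}
\item For all $x$, $F(x)\le N-S(x)\le NF(x)$.
\item As $x\to\infty$, $-\ln F(x)\sim x$ and $q(x)\sim N/x$. In particular, $\bar x\sim L$.
\item For bounded $x>0$, $G(x)\asymp x^{N+1}$ and $1-F(x)\asymp1-q(x)\asymp x^N$.
\end{itemize}

Relabel the periods with sales as $1,\dots,m$. By~\eqref{linear} the first period of the calendar is idle, so there is a period $0$ just before the season, and $b_0=c$. Periods $2,\dots,m$ are full. Write $q_t=q(x_t)$ and $h_t=b_t+K-c$. Since $b_t\ge c$, we have $h_t\ge K$ and $h_t\asymp b_t$. The definitions and~\eqref{foc} give
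\begin{gather}
a_t-a_{t-1}=h_t,\qquad c<a_1<\dots<a_m=V,\qquad \bar x\ge x_1>\dots>x_m,\label{basic}\\
\sum_t\sigma_t=1,\qquad \sum_t\sigma_tS(x_t)=\lambda-n_{m+1}.\label{clear}
\end{gather}
The proof rests on an approximate conservation law.

\begin{lemma}\label{conserve}
For $1\le t\le m$, \ $n_{t+1}h_t\le\lambda K\le n_th_t$.
\end{lemma}

\begin{proof}
For every period $t$ and every $x>0$ we have $b_t\ge q(x)a_t-\pi/x$. Equality holds at $x=x_t$ when $1\le t\le m$. Using $x_t$ in period $t-1$ gives $b_{t-1}\ge b_t-q_th_t$, that is,
\[
(1-q_t)h_t\le h_{t-1}\qquad(1\le t\le m).
\]
Hence $n_{t+1}h_t\le n_th_{t-1}$ whenever $\theta_t=1$. If $\theta_1<1$, the same inequality holds for $t=1$, because then $h_1=h_0=K$ and $n_2\le n_1$. Since $n_1h_0=\lambda K$, the first claim follows.

Using $x_{t-1}$ in period $t$ gives $b_t\ge b_{t-1}+q_{t-1}h_t$, that is,
\[
(1-q_{t-1})h_t\ge h_{t-1}\qquad(2\le t\le m).
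\]
As $n_t\ge(1-q_{t-1})n_{t-1}$, we obtain $n_th_t\ge n_{t-1}h_{t-1}\ge\dots\ge n_1h_1\ge\lambda K$.
\end{proof}

\subsubsection{Excess demand: $\lambda>N$}

By~\eqref{clear}, $n_{m+1}\ge\lambda-N$. Lemma~\ref{conserve} then gives $VF(x_m)=b_m\asymp1$, so $x_m\sim L$ and $\pi=VG(x_m)\sim NV$. By~\eqref{basic}, $x_t\sim L$ for all $t$, so $q_t\sim N/L$. By~\eqref{clear}, $n_{m+1}\to\lambda-N$, and also $n_2\to\lambda$. Therefore
\[
(m-1)\frac NL\,(1+o(1))=-\sum_{t=2}^m\ln(1-q_t)=\ln\frac{n_2}{n_{m+1}}\longrightarrow\ln\frac{\lambda}{\lambda-N}.
\]
This proves part 3.

\subsubsection{The balanced market: $\lambda=N$}

Put $n=n_{m+1}$. By~\eqref{clear}, the mass of unserved consumers equals the mass of unsold units:
\begin{equation}\label{unsold}
n=\sum_t\sigma_t\big(N-S(x_t)\big)\asymp\sum_t\sigma_tF(x_t).
\end{equation}

\emph{Step 1: $n\ge\kappa L/V$.} For $t\ge2$, Lemma~\ref{conserve} gives
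\[
\sigma_tF(x_t)=\frac{n_tb_t}{x_ta_t}\ge\frac{\kappa}{Vx_t}.
\]
The function $-x\ln(1-q(x))$ is continuous on $(0,\infty)$, with limits $0$ and $N$ at the two ends, and so is bounded. Hence
\[
Vn\ge\kappa\sum_{t=2}^m\frac1{x_t}\ge\kappa\ln\frac{n_2}{n}.
\]
Now $n_2\ge n\ge N-S(x_1)$ by~\eqref{unsold}, and also $n_2\ge N(1-q_1)$. Using the first bound when $x_1\le1$ and the second when $x_1>1$ shows that $n_2\ge\kappa$. So $Vn\ge\kappa L$ if $n\le V^{-1/2}$. The same conclusion is obvious if $n>V^{-1/2}$.

\emph{Step 2: all stores are crowded.} By Lemma~\ref{conserve} and Step 1, $F(x_m)=b_m/V\le C/(Vn)\le C/L$. Thus $x_m\to\infty$ and $\pi\sim NV$. Since $x_t\ge x_m$, it follows that $a_t=\pi/G(x_t)\sim V$, that $q_t\sim N/x_t\to0$, and that $n_{t+1}\sim n_t$. Lemma~\ref{conserve} now gives $n_tb_t\asymp1$, and so
\begin{equation}\label{Fn}
F(x_t)\asymp\frac1{Vn_t}.
\end{equation}

\emph{Step 3: $n\le CL/V$.} Use~\eqref{unsold}, \eqref{Fn}, and $\sigma_t\le n_t/x_t$. By Step 2, $1/x_t\le-C\ln(1-q_t)$. Hence
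\[
Vn\le C\sum_{t=1}^m\frac1{x_t}\le C\Big(1+\ln\frac{n_2}n\Big)\le CL,
\]
where the last inequality uses Step 1.

\emph{Step 4: counting periods.} Put $\ell_t=\ln(Vn_t)$. Then $\ell_2=L+O(1)$, and $\ell_{m+1}=\ln L+O(1)$ by Steps 1 and 3. In particular, all the $\ell_t$ tend to infinity, and~\eqref{Fn} gives $x_t\sim\ell_t$. For $2\le t\le m$,
\[
\ell_t-\ell_{t+1}=-\ln(1-q_t)\sim\frac N{\ell_t},
\qquad\text{and so}\qquad
\ell_t^2-\ell_{t+1}^2=2N+o(1).
\]
Summing gives $(m-1)(2N+o(1))=\ell_2^2-\ell_{m+1}^2\sim L^2$. This proves part 2.

\subsubsection{Excess supply: $\lambda<N$}

By~\eqref{foc} and~\eqref{basic},
\begin{equation}\label{arec}
a_{t-1}+K-c=a_t\big(1-F(x_t)\big).
\end{equation}

\emph{Step 1: $\pi\ge\kappa$.} By~\eqref{clear}, $S(x_m)<\lambda<N$, so $x_m$ is bounded. Hence $b_m=VF(x_m)\asymp V$, and Lemma~\ref{conserve} gives $n_{m+1}\le C/V$. By~\eqref{clear} again, $x_1\ge S(x_1)\ge\lambda-n_{m+1}\ge\lambda/2$. Thus $n_2\ge\lambda(1-q_1)\ge\kappa$, and Lemma~\ref{conserve} gives $b_1\asymp1$. By~\eqref{foc},
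\begin{equation}\label{pix}
\pi\asymp\frac{G(x_1)}{F(x_1)}\ge\kappa .
\end{equation}

\emph{Step 2: $\pi\le C$.} Suppose that $\pi\to\infty$ along a sequence of equilibria. Then $x_1\to\infty$ by~\eqref{pix}. Define $\xi$ by $S(\xi)=(\lambda+N)/2$, and let $j$ be the first period of the season with $x_j\le\xi$. It exists because $S(x_m)<\lambda$, and eventually $j\ge2$. By~\eqref{clear},
\begin{equation}\label{late}
\sum_{t\ge j}\sigma_t\ge1-\frac{\lambda}{S(\xi)}>0 .
\end{equation}
Dividing~\eqref{arec} by $\pi$ gives
\[
\frac1{G(x_{j-1})}=\frac{1-F(x_j)}{G(x_j)}+o(1).
\]
The function $(1-F)/G=\Pr(X\ge N)/(N\Pr(X>N))$ is continuous, exceeds $1/N$, and tends to infinity at $0$. On $(0,\xi]$ it is therefore bounded away from $1/N$. So $G(x_{j-1})$ is bounded away from $N$, and $x_{j-1}$ is bounded. Lemma~\ref{conserve} then gives
\[
n_ja_{j-1}=\frac{n_jb_{j-1}}{F(x_{j-1})}\le C .
\]
The total utility of the consumers who are unserved at the start of period $j$ is
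\[
n_jU_j=\sum_{t=j}^m\big[(n_t-n_{t+1})V_t-\pi\sigma_t-cn_t\big].
\]
Summation by parts shows that $\sum_{t=j}^m(n_t-n_{t+1})V_t=n_jV_{j-1}+K\sum_{t=j}^mn_t-n_{m+1}V$. Also, $n_t=\sigma_tx_t\le\sigma_t\xi$ for $j\le t\le m$. Hence
\[
\pi\sum_{t\ge j}\sigma_t\le n_j(V_{j-1}-U_j)+K\xi=n_ja_{j-1}+K\xi\le C .
\]
Together with~\eqref{late}, this contradicts $\pi\to\infty$.

\emph{Step 3: counting periods.} Now $\pi\asymp1$. By~\eqref{pix}, $x_1\asymp1$, so all the $x_t$ are bounded and $a_1\asymp1$. By~\eqref{foc}, $a_t\asymp x_t^{-(N+1)}$. For $t\ge2$, the left-hand side of~\eqref{arec} is of order $a_{t-1}$, because $a_{t-1}>c$. The right-hand side is of order $1/x_t$. So there is a constant $C_0$ with
\[
\big|\ln a_t-(N+1)\ln a_{t-1}\big|\le C_0\qquad(2\le t\le m).
\]
Let $i$ be the first period of the season with $\ln a_i\ge C_0+1$. It exists because $a_m=V$. Since $a_t$ rises by at least $K$ per period, $i=O(1)$. The last display and $a_1\asymp1$ give $\ln a_i=O(1)$. Iterating the display from period $i$ gives
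\[
(N+1)^{m-i}\Big(\ln a_i-\frac{C_0}N\Big)\le\ln a_m\le(N+1)^{m-i}\Big(\ln a_i+\frac{C_0}N\Big).
\]
Thus $L\asymp(N+1)^m$, which proves part 1. \qed

\subsection{Proof of Proposition~\ref{uniform}}\label{Auniform}

Return to the original numbering of periods. When $\lambda=N$, every feasible allocation satisfies
\begin{equation}\label{loss}
NV-W=Vn_{T+1}+K\sum_{t=2}^T(N-n_t)+c\sum_{t=1}^Tz_t .
\end{equation}
In equilibrium, $Vn_{T+1}=O(L)$ by Step 3 for the balanced market, and $\sum_tz_t=\sum_t\sigma_tx_t\le\bar x=O(L)$. Only the last $m-1$ terms of the middle sum are nonzero, and in those periods $n_t=z_t$. Hence $NV-W=KNm+O(L)\sim KL^2/2$.

Now let all stores have the same rates, so that $n_t=N-S(y_{t-1})$ and $x_t\le n_t\le N$. If $n_{T+1}\ge V^{-1/2}$, the first term of~\eqref{loss} is at least $\sqrt V$. Otherwise let $r\ge2$ be the first index with $n_r\le1/2$, and define $y^*$ by $N-S(y^*)=1/2$. Then $y_{r-1}\le y^*+N$, so $n_r\ge\delta$, where $\delta=N-S(y^*+N)>0$. For $r\le t\le T$, concavity of $S$ and the bound $F\le N-S$ give
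\[
n_t-n_{t+1}\le F(y_{t-1})x_t\le n_t^2,
\qquad\text{and hence}\qquad
\frac1{n_{t+1}}\le\frac1{n_t}+2 .
\]
There must therefore be at least $(\sqrt V-1/\delta)/2$ such periods. Each contributes at least $K/2$ to~\eqref{loss}. \qed

\subsection{Proofs for Section~\ref{hetero}}\label{Ahetero}

\begin{proof}[Proof of Proposition~\ref{types}]
Suppose that an offer with a positive price has arrivals in several periods, the last of them being $t$. Then $\phi_t<q(y_t)$, by strict concavity of $S$. If the store opened only in period $t$ at the same price, its rate $x$ would satisfy $q(x)=\phi_t$. Thus $x>y_t$, and it would earn strictly more. So only offers with arrivals in at most one period need be considered.

Let $\pi$ be the profit in an equilibrium. A single-period offer that would attract the rate $x$ from type $i$ alone attracts at least $x$ from all types together. Hence $\Pi(a^i_t,b^i_t)\le\pi$ for all $i$ and $t$. If $\pi=0$, then $a^i_t\le b^i_t$ throughout, nobody shops, and all utilities vanish. This contradicts $V^i_T>c_i$. So $\pi>0$, and each store has arrivals in exactly one period.

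If type $i$ visits a store with total rate $x$ in period $t$, then~\eqref{entry} gives $\pi=a^i_tS(x)-b^i_tx$. So $x$ satisfies~\eqref{foc} for that type. As in the proof of Theorem~\ref{main}, each type follows an optimal policy at $\pi$. Attributing each store to the types in proportion to their arrival rates gives
\begin{equation}\label{multi}
1\in\sum_i\lambda_i\mathcal D^i(\pi),
\end{equation}
where $\mathcal D^i$ is the set $\mathcal D$ for type $i$. The monotonicity in Lemma~\ref{demand} and properties (i)--(iii) in its proof pass to this sum. So~\eqref{multi} has exactly one solution $\pi$, and it determines all utilities.

Conversely, take optimal policies that realize~\eqref{multi}, and give each type its own stores as in Theorem~\ref{main}. At a store with rate $x$ and price $\pi/S(x)$, the bound $a^i_tS(x)-b^i_tx\le\pi$ is exactly the inequality in~\eqref{entry} for type $i$. It holds for all types, with equality for the intended one. Any offer with arrivals in one period earns $a^i_tS(x)-b^i_tx\le\pi$, where $i$ is a visiting type. So no deviation is profitable.
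\end{proof}

\begin{proof}[Proof of Proposition~\ref{sizes}]
Let $\mu_N$ be the mass of stores with stock $N$, and attach the subscript $N$ to $S$, $F$, and $\Pi$. Regard $a_t$ and $b_t$ as affine functions of the differences $g_t=U_t-U_{t+1}\ge0$. The function
\[
\lambda\sum_tg_t+\sum_N\mu_N\max_t\Pi_N(a_t,b_t)
\]
is convex and continuous, and it is at least $\lambda\sum_tg_t$. It therefore has a minimum over $g\ge0$. Each $\Pi_N$ is differentiable, with gradient $(S_N(x),-x)$, where $x$ is its unique maximizer. Denote that maximizer in period $t$ by $x_{N,t}$. The optimality condition supplies weights $\sigma_{N,t}\ge0$, which sum to $\mu_N$ and are carried by the periods maximizing $\Pi_N(a_t,b_t)$, such that
\[
\lambda-\sum_{r<t}\sum_N\sigma_{N,r}S_N(x_{N,r})-\sum_N\sigma_{N,t}x_{N,t}\ge0,
\]
with equality if $g_t>0$. This is the second condition of Definition~\ref{eqdef}. Lemma~\ref{once}, applied to each size, gives the first.

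In any equilibrium $a_t>b_t$ for some $t$, as in the proof of Theorem~\ref{main}. So stores of all sizes earn positive profits, and by Lemma~\ref{once} each has arrivals in exactly one period.

For the ordering, let $N<M$, and let $Q_N$ be the inverse of $F_N$ on $(0,1)$. We claim that $Q_M/Q_N$ increases strictly. This is a known ordering of gamma distributions (van Zwet 1964), and it has a short proof. For $\gamma>0$, the function $F_M(\gamma x)-F_N(x)$ vanishes at $0$ and at infinity. Its derivative vanishes only where the strictly concave function $(M-N)\ln x+(1-\gamma)x$ equals a certain constant, and so at most twice. By Rolle's theorem, $F_M(\gamma x)=F_N(x)$ for at most one $x>0$. Thus $Q_M/Q_N$ is continuous and one-to-one. It tends to infinity as $u\to1$, because $Q_N(u)$ is then of order $(1-u)^{1/N}$. This proves the claim.

Since $\Pi_N(1,u)=\int_u^1Q_N$, the ratio $R(u)=\Pi_M(1,u)/\Pi_N(1,u)$ is the average of $Q_M/Q_N$ over $(u,1)$ with weight $Q_N$. So $R$ also increases strictly.

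Suppose that a store of size $M$ sells in period $r$, and a store of size $N$ sells in period $t>r$. Put $u_r=b_r/a_r$ and $u_t=b_t/a_t$, both of which lie in $(0,1)$. Optimality requires
\[
a_r\Pi_M(1,u_r)\ge a_t\Pi_M(1,u_t),\qquad a_t\Pi_N(1,u_t)\ge a_r\Pi_N(1,u_r).
\]
Since $a_r<a_t$, the first inequality gives $u_r<u_t$. Multiplying the two inequalities gives $R(u_r)\ge R(u_t)$, a contradiction.
\end{proof}

\section{Notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$N$, $\lambda$ & Units per store; consumers per store\\ \hline
$T$, $m$ & Number of periods; number of periods with sales\\ \hline
$V_t$, $V$ & Value of a unit bought in period $t$; in the last period\\ \hline
$c$, $K$ & Cost of a visit; penalty per period of earliness\\ \hline
$x_t$, $y_t$, $p_t$ & A store's arrival rate, cumulative arrival rate, and price\\ \hline
$S$, $q$ & Expected sales and service probability at a store that opens once\\ \hline
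$F$, $G$ & $S'(x)$ and $S(x)-xS'(x)$\\ \hline
$n_t$, $z_t$, $s_t$ & Unserved consumers, visits, and sales in period $t$\\ \hline
$U_t$ & Utility of a consumer who is unserved at the start of period $t$\\ \hline
$a_t$, $b_t$ & $V_t-U_{t+1}$ and $c+U_t-U_{t+1}$\\ \hline
$\theta_t$, $\sigma_t$ & Probability of shopping; mass of stores selling in period $t$\\ \hline
$D_t$ & Stores required from period $t$ onward, per unserved consumer\\ \hline
$\Pi(a,b)$ & $\max_x\{aS(x)-bx\}$\\ \hline
$\pi$, $\pi^{(j)}$ & Profit; profit when only the last $j$ periods are permitted\\ \hline
$W$ & Total surplus\\ \hline
\end{tabular}
\end{center}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Albrecht, J., B. Decreuse, and S. Vroman (2023). Directed search with phantom vacancies. \emph{International Economic Review} 64.
\item Broder, A., and A. Karlin (1990). Multilevel adaptive hashing. \emph{Proceedings of the First ACM--SIAM Symposium on Discrete Algorithms}.
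\item Burdett, K., S. Shi, and R. Wright (2001). Pricing and matching with frictions. \emph{Journal of Political Economy} 109.
\item Cachon, G., and P. Feldman (2017). Is advance selling desirable with competition? \emph{Marketing Science} 36.
\item Coey, D., B. Larsen, and B. Platt (2020). Discounts and deadlines in consumer search. \emph{American Economic Review} 110.
\item Dana, J. (1998). Advance-purchase discounts and price discrimination in competitive markets. \emph{Journal of Political Economy} 106.
\item Deneckere, R., and J. Peck (1995). Competition over price and service rate when demand is stochastic: A strategic analysis. \emph{RAND Journal of Economics} 26.
\item Farach-Colton, M., A. Krapivin, and W. Kuszmaul (2025). Optimal bounds for open addressing without reordering. arXiv:2501.02305.
\item Fotakis, D., R. Pagh, P. Sanders, and P. Spirakis (2005). Space efficient hash tables with worst case constant access time. \emph{Theory of Computing Systems} 38.
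\item Galenianos, M., and P. Kircher (2009). Directed search with multiple job applications. \emph{Journal of Economic Theory} 144.
\item Glazer, A., R. Hassin, and I. Nowik (2023). How advance sales can reduce profits: When to buy, when to sell, and what price to charge. \emph{Manufacturing \& Service Operations Management}, doi:10.1287/msom.2023.1218; arXiv:1912.02869.
\item Haviv, M., and L. Ravner (2021). A survey of queueing systems with strategic timing of arrivals. \emph{Queueing Systems} 99.
\item Kircher, P. (2009). Efficiency of simultaneous search. \emph{Journal of Political Economy} 117.
\item Moen, E. (1997). Competitive search equilibrium. \emph{Journal of Political Economy} 105.
\item Nocke, V., M. Peitz, and F. Rosar (2011). Advance-purchase discounts as a price discrimination device. \emph{Journal of Economic Theory} 146.
\item Peters, M. (1991). Ex ante price offers in matching games: Non-steady states. \emph{Econometrica} 59.
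\item van Zwet, W. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.
\item Wright, R., P. Kircher, B. Julien, and V. Guerrieri (2021). Directed search and competitive search equilibrium: A guided tour. \emph{Journal of Economic Literature} 59.
\item Xie, J., and S. Shugan (2001). Electronic tickets, smart cards, and online prepayments: When and how to advance sell. \emph{Marketing Science} 20.
\end{list}

\end{document}
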